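# Multi-user MIMO Cognitive Interference Channels: Degrees of Freedom Regions for Almost All Channel Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $K$-user Gaussian cognitive interference channel in which messages are shared over one-way backhaul links. An outer bound on the degrees of freedom (DoF) region is derived for every backhaul and every channel matrix. The bound is shown to be tight, for almost all constant channel matrices and arbitrary numbers of users and antennas, for two classes of acyclic backhauls: those with at most one link entering each transmitter, and those with at most one link leaving each transmitter. These classes contain the three standard models of cognition: cumulative, primary and cognitive-only message sharing. The region is a computable rational polytope.

For single-antenna nodes the three regions are given in closed form. For almost all gains, one *global cognitive user* gives the same DoF region as *distributed cognition* if and only if $K\le4$. For $K\ge4$, a single global cognitive user does not raise the sum-DoF above the non-cognitive value $K/2$.

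## I. Introduction

In an overlay cognitive network, some transmitters know other users' messages before transmission begins. They can relay these messages, neutralize the interference that the messages cause, or precode against it. Distributing messages is costly, so one wants to know what each pattern of message knowledge is worth.

Maamari, Tuninetti and Devroye [1] compared three patterns for the $K$-user Cognitive InterFerence Channel ($K$-CIFC).

1. In *cumulative message sharing* (CMS), or distributed cognition, transmitter $k$ knows messages $1,\dots,k$.
2. In *primary message sharing* (PMS), every transmitter knows its own message and message $1$.
3. In *cognitive-only message sharing* (CoMS), transmitter $K$ knows all messages and the others know only their own.

They found symmetric channels on which CoMS attains nearly the sum-capacity of CMS. They asked whether this persists for asymmetric channels and for the whole region. They also posed the DoF of the MIMO versions of these channels as an open problem.

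This paper determines the DoF regions of all three MIMO models for almost all channel gains, and uses them to answer the first question at the DoF level.

### A. Message Knowledge as a One-Way Backhaul

As noted in [1], cognition can be viewed as transmitter cooperation over links that run in one direction. CMS corresponds to a directed path, PMS to a star directed outward, and CoMS to a star directed inward. We treat all forests whose links point away from the roots, and all forests whose links point toward them.

### B. Contributions

1. We derive an outer bound on the DoF region for every backhaul and every channel matrix (Theorem 1). It applies to arbitrary codes, although it is stated in terms of subspaces.
2. We show that the bound is tight for both classes of forests, for any numbers of antennas and almost all channel matrices (Theorem 2). The schemes send polynomials in the channel gains and differentiate them with respect to those gains.
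3. We list the inequalities of the single-antenna CMS, PMS and CoMS regions for almost all gains (Theorems 3 and 4), and compare the regions (Corollary 5).

Generalized DoF with unequal link exponents is not treated. The symmetric channels of [1] form a set of measure zero, on which only Theorem 1 is asserted.

### C. Paper Organization

Section II gives the model and Section III reviews past work. Section IV derives the outer bound. Section V matches it for MIMO channels, and Section VI evaluates it for single-antenna receivers. Section VII concludes. Four proofs are deferred to the Appendices.

## II. Channel Models

### A. Notation

We write $[a:b]=\{a,\dots,b\}$ and $x^+=\max\{x,0\}$. For $J\subseteq[1:K]$, the complement is $J^c$ and $d(J)=\sum_{j\in J}d_j$. The same convention applies to other indexed numbers, as in $M(J)$.

### B. The Gaussian MIMO Channel

Transmitter $k$ has $M_k\ge0$ antennas and receiver $k$ has $N_k\ge0$ antennas. Let $M=\sum_kM_k$ and $X=(X_1,\dots,X_K)\in\mathbb C^M$. Receiver $k$ observes
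$$Y_k=H_kX+Z_k,\qquad H_k\in\mathbb C^{N_k\times M},\tag{1}$$
where $Z_k$ is white proper-complex Gaussian noise of unit variance. The matrix $H$ obtained by stacking the $H_k$ is constant and known to all nodes. Each antenna has average power at most $\mathsf{SNR}$.

The messages $W_1,\dots,W_K$ are independent and uniform, and receiver $k$ decodes $W_k$. Encoders are deterministic, and the capacity region is defined with average error probability, as in [1]. We write $\mathcal X_D$ for the space of inputs that vanish at all transmitters outside $D$.

### C. Message Knowledge Structures

A *backhaul* is a directed graph on $[1:K]$. Transmitter $k$ knows $W_j$ if $j=k$ or there is a directed path from $j$ to $k$. Define
$$D(j)=\{k:\text{transmitter }k\text{ knows }W_j\},\qquad A(k)=\{j:k\in D(j)\}.$$
A set $D$ is *closed* if no link leaves it. In that case $X_{D^c}$ is a function of $W_{D^c}$. The sets $D(j)$ and $A(j)^c$ are closed.

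An acyclic backhaul is *diverging* if at most one link enters each node, and *converging* if at most one link leaves each node. Thus:

- PMS, with links $1\to k$, is diverging.
- CoMS, with links $k\to K$, is converging.
- CMS, with links $k\to k+1$, is both.

The interference channel with a cognitive relay (IFC+CR) is CoMS without message $W_K$.

### D. Performance Metric

The DoF region $\mathcal D(H)$ is the closure of the set of limits
$$d=\lim_{\mathsf{SNR}\to\infty}\frac{(R_1,\dots,R_K)}{\log\mathsf{SNR}}$$
of achievable rate tuples. It is convex by time sharing. We call $H$ *generic* if its entries are algebraically independent over $\mathbb Q$. Lebesgue-almost every $H$ is generic.

**Table I. Results for almost all channel gains.**

| Model | Region, any antennas | Region, single antennas | Sum-DoF, single antennas, $K\ge4$ |
|---|---|---|---|
| PMS | Theorem 2 | (12) | $K/2$ |
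| CMS | Theorem 2 | (13) | $\lceil K/2\rceil$ |
| CoMS | Theorem 2 | (14) | $K/2$ |

## III. Survey

### A. Two and Three Users

The two-user CIFC was introduced in [3], and its MIMO DoF was found by Huang and Jafar [5]. The three sharing patterns are due to Nagananda et al. [4]. Cadambe and Jafar [6] determined the sum-DoF of several three-user cognitive channels with single antennas.

### B. The $K$-user Channel

Without cognition, single-antenna users have $K/2$ sum-DoF for almost all gains [6], [7]. For symmetric CMS channels the sum-capacity is known to within a constant gap [2]. Lapidoth, Shamai and Wigger [8] studied the pre-log under general message knowledge.

The closest work to ours is that of Annapureddy, El Gamal and Veeravalli [9]. They gave an outer bound for arbitrary message assignments. They also combined zero forcing with asymptotic alignment for cyclic assignments, using a Jacobian test to verify decodability. The inequalities (11) below, and those in (14) with $|J|$ odd, are of the form of their bound.

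For the single-antenna IFC+CR with $k\ge3$ users, Wang and Sezgin [11] achieved $(k+1)/2$ sum-DoF and proved it optimal for odd $k$. Theorem 4 supplies a matching converse for even $k$ in our constant-gain model. The value $2k/3$ reported earlier in [10] for time-varying gains agrees with ours only at $k=3$.

For non-cognitive MIMO networks, alignment chains and genie chains settle many antenna configurations [12]–[14]. Such networks are the special case of our model with no links.

### C. Techniques

The treatment of entropies of linear projections in Section IV is in the spirit of [13]. The induction in Lemma 1 adapts the critical-subspace argument of Bennett, Carbery, Christ and Tao [15]. Related Brascamp–Lieb inequalities for independent sources and for quivers appear in [16], [17]; see also [18] on distributed linear computation. Here the sources are dependent, and each has its own conditioning.

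Polynomial constellations come from real interference alignment [7], and the recovery of all their coefficients is used in [19]. The number-theoretic input is Kleinbock's theorem [20].

## IV. Novel Outer Bound

A *configuration* consists of subspaces $\mathcal C\subseteq\mathbb C^M$ and $E_k\subseteq\mathbb C^{N_k}$, $k\in[1:K]$. For a closed set $D$, let
$$\Lambda_D=\{x\in\mathcal X_D:\ H_kx\in E_k\text{ for all }k\notin D\}.\tag{2}$$
The *profile* of a configuration is the list of the dimensions of $\mathcal C$, of the $E_k$, and of the spaces $\mathcal C\cap\Lambda_D$. There are finitely many profiles. A random configuration will always take finitely many values.

Let $\mathcal P(H)$ be the set of $d\in\mathbb R_+^K$ for which some random configuration satisfies
$$\mathbb E[\dim E_k]\le N_k-d_k\quad\text{for all }k,\tag{3a}$$
$$\mathbb E[\dim(\mathcal C\cap\Lambda_D)]\ge d(D)\quad\text{for all closed }D,\tag{3b}$$
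$$\mathbb E[\dim\mathcal C]=d([1:K]).\tag{3c}$$
These conditions are linear in $d$ and in the probabilities of the profiles. Hence $\mathcal P(H)$ is a rational polytope.

**Theorem 1.** *For every backhaul, all numbers of antennas and every $H$, we have $\mathcal D(H)\subseteq\mathcal P(H)$.*

*Remark 1.* One may think of $\mathcal C$ as the span of the codebook and of $E_k$ as the space that receiver $k$ gives up to interference. Then $\Lambda_D$ contains the directions that the messages in $D$ can use without disturbing anyone outside $D$. No condition asks that a desired signal be separable from interference.

*Proof.* Since $\mathcal P(H)$ is closed, it suffices to consider an achievable $d$. Take a sequence of codes, of block lengths $n$, with $\mathsf{SNR}\to\infty$, vanishing error probability, and $R_k/\log\mathsf{SNR}\to d_k$.

A *signal* is a fixed linear function of $X$, applied to every letter of the codeword. For a finite list $\Theta$ of messages and signals, let $[\Theta]$ be obtained by rounding all signal coordinates to the nearest Gaussian integer. With $\mathsf H$ denoting Shannon entropy, put
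$$\hbar(\Theta)=\lim\frac{\mathsf H([\Theta])}{n\log\mathsf{SNR}},\qquad \hbar(\Theta'|\Theta)=\hbar(\Theta',\Theta)-\hbar(\Theta).$$
The ratios are bounded, because $[\Theta]$ is a function of the messages. We take all limits along one fixed non-principal ultrafilter, so that they exist simultaneously.

The function $\hbar$ satisfies the Shannon inequalities, and $\hbar(W_J)=d(J)$. It has three further properties.

- **(P1)** If a signal $\eta$ is a fixed linear function of signals $\xi_1,\dots,\xi_r$, then $\hbar(\eta|\xi_1,\dots,\xi_r)=0$. Indeed, given the rounded $\xi_i$, each letter of $[\eta]$ has a bounded number of possible values. In particular, $\hbar$ does not depend on a choice of coordinates.
- **(P2)** A signal with values in a space $U$ has $\hbar\le\dim U$. This follows from the power constraint and the maximum entropy bound for integer variables.
- **(P3)** $\hbar(W_k|H_kX)=0$. To see this, let $S=[H_kX^n]$. Then $\mathsf H(W_k|S)\le \mathsf H(W_k|Y_k^n)+I(W_k;Y_k^n|S)$. Fano's inequality handles the first term. The second is at most $h(Y_k^n-S)-h(Z_k^n)\le nN_k\log(3/2)$.

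The next lemma turns entropies into average dimensions. It is proved in Appendix A.

**Lemma 1.** *Consider a finite bipartite directed graph, with all arrows going from sources to sinks and no parallel arrows. Give each vertex $v$ a finite-dimensional complex space $U_v$, a signal $\xi_v$ with values in $U_v$, and a list $\Theta_v$. Give each arrow $v\to w$ a linear map $B_{wv}:U_v\to U_w$ such that*
$$\hbar(\Theta_w,\ \xi_w-B_{wv}\xi_v\mid\Theta_v)=0.\tag{4}$$
*Call a family of subspaces $L_v\subseteq U_v$ compatible if $B_{wv}L_v\subseteq L_w$ for every arrow. Then some random compatible family satisfies $\mathbb E[\dim L_v]=\hbar(\xi_v|\Theta_v)$ for all $v$.*

We apply the lemma to the following vertices.

| Vertex | $U_v$ | $\xi_v$ | $\Theta_v$ |
|---|---|---|---|
| source $D$, for each closed $D$ | $\mathcal X_D$ | $X_D$ | $W_{D^c}$ |
| sink $k\in[1:K]$ | $\mathbb C^{N_k}$ | $H_kX$ | $W_k$ |
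| sink $\star$ | $\mathbb C^M$ | $X$ | empty |

For $k\notin D$ there is an arrow $D\to k$, whose map is the restriction of $H_k$. There is also an arrow $D\to\star$, whose map is the inclusion. Condition (4) holds because $X_{D^c}$ is a function of $W_{D^c}$.

By (P1) and (P3), the input and the messages determine each other in the sense of $\hbar$. Together with (P2), this gives
$$\hbar(X_D|W_{D^c})=d(D),\qquad \hbar(X)=d([1:K]),$$
$$\hbar(H_kX|W_k)=\hbar(H_kX)-d_k\le N_k-d_k.$$
Set $E_k=L_k$ and $\mathcal C=L_\star$. Compatibility gives $L_D\subseteq\mathcal C\cap\Lambda_D$, and (3) follows. ∎

## V. Novel DoF Results for the MIMO Channel

**Theorem 2.** *Fix any numbers of users and antennas, and a backhaul that is diverging or converging. For almost every $H$,*
$$\mathcal D(H)=\mathcal P(H).$$
*The description (3) can be shortened as follows.*

1. *For a diverging backhaul, it suffices to impose (3a) and*
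$$\mathbb E[\dim\Lambda_{D(j)}]\ge d(D(j)),\qquad j\in[1:K].\tag{5}$$
2. *For a converging backhaul, it suffices to impose (3a), (3c), and (3b) for the sets $D=A(j)^c$.*

*Remark 2.* The set of profiles is the same for all generic $H$. Whether a given profile occurs is a question about polynomial equations and inequations (Appendix C), and can be decided by elimination. The region is therefore computable from the backhaul and the antenna numbers. We make no claim of efficiency.

By Theorem 1, we need only achieve every $d$ that satisfies the shortened conditions. Sections V-A and V-B prepare the tools, and Sections V-C and V-D give the two schemes.

### A. Polynomial Codes

Let $H$ be generic, and regard its $q$ entries as indeterminates $h=(h_{\ell m})$. We may assume $q\ge1$. Let $\mathbb F=\mathbb Q(h)$, and let $\mathbb Q[h]_s$ be the space of polynomials of total degree at most $s$. Its dimension is
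$$\nu_s=\binom{s+q}{q},\qquad\text{and}\qquad\lim_{s\to\infty}\frac{\nu_{s+a}}{\nu_s}=1\quad\text{for fixed }a.\tag{6}$$
Over $n$ time slots the channel is $\mathbf H=I_n\otimes H$, and $\mathbf H_k$ denotes the part seen by receiver $k$.

A *polynomial code of degree $s$* consists of $\mathbb Q$-subspaces $\mathcal S_1,\dots,\mathcal S_K$ of $\mathbb Q[h]_s^{nM}$ with two properties. First, $\mathcal S_j$ is supported on the transmitters in $D(j)$. Second, for all $x^{(j)}\in\mathcal S_j$ and every $k$,
$$\mathbf H_k\sum_jx^{(j)}=0\quad\Longrightarrow\quad x^{(k)}=0.\tag{7}$$

**Lemma 2.** *For almost every $H$, every polynomial code of degree $s$ over $n$ slots gives a point of $\mathcal D(H)$ with $d_k=\dim_{\mathbb Q}\mathcal S_k/(n\nu_{s+1})$.*

**Lemma 3.** *Let $H$ be generic, and consider a random configuration whose profiles have rational probabilities. For some $n$, and then for every multiple of it, $\mathbf H$ has a configuration of $\mathbb F$-subspaces whose profile is $n$ times the mean profile.*

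The proofs are in Appendices B and C.

Consider the pairs, consisting of $d$ and a distribution on profiles, that satisfy the shortened conditions. They form a polytope with rational vertices. By convexity it suffices to treat a vertex.

Apply Lemma 3 with $n$ chosen so that all $m_k=nd_k$ are integers. From now on, $\mathcal X_D$, $\Lambda_D$, $\mathcal C$ and $E_k$ denote $\mathbb F$-spaces for the $n$-slot channel. Enlarging $E_k$ only enlarges the spaces $\Lambda_D$, so we may assume
$$\dim E_k=nN_k-m_k.\tag{8}$$
We shall construct polynomial codes of degree $s+a$, with $a$ independent of $s$, such that $\dim_{\mathbb Q}\mathcal S_k\ge m_k\nu_s-o(\nu_s)$. By Lemma 2 and (6), this proves Theorem 2.

### B. Differentiating with Respect to the Channel Gains

Let $\Delta$ be any polynomial matrix of the same size as $\mathbf H$. For slots $t$ and $\tau$, define the derivation
$$\partial_{t\tau}=\sum_{\ell,m}\Delta_{(t,\ell),(\tau,m)}\,\frac{\partial}{\partial h_{\ell m}}.$$
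If $z\in\mathbb F^n$ is the sequence of symbols at one antenna, let $(\partial z)_t=\sum_\tau\partial_{t\tau}z_\tau$. For $c\in\mathbb Q$, put $\mathsf T=cI+\partial$.

The operator $\mathsf T$ is $\mathbb Q$-linear. It acts on each transmit or receive antenna separately, so it needs no cooperation. The product rule gives
$$\mathsf T(\mathbf Hx)=\mathbf H(\mathsf Tx)+\Delta x.\tag{9}$$
The matrix $\Delta$ is ours to choose, and it may connect different slots. It will supply the separability that (3) does not ask for.

*Example 1.* Take single antennas, no links and two slots, and let $\delta=\sum_k\partial/\partial h_{kk}$. User $j$ sends a polynomial $x_j$ and then $\delta x_j$. Receiver $k$ obtains $y=\sum_jh_{kj}x_j$ and $y'=\sum_jh_{kj}\,\delta x_j$, and computes $\delta y-y'=x_k$. This recovers the known $1/2$ DoF per user.

The constant $c$ is chosen with the following fact.

**Lemma 4.** *Let $\Phi_0,\Phi_1$ be $\mathbb Q$-linear maps from a finite-dimensional space to a common space. Suppose that $\Phi_0y=0$ and $\Phi_1y\in\operatorname{im}\Phi_0$ together imply $y=0$. Then $c\Phi_0+\Phi_1$ is injective for all but finitely many $c$.*

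*Proof.* Take a basis $\{y_i\}$ of a complement of $\ker\Phi_0$ and a basis $\{y_j'\}$ of $\ker\Phi_0$. By hypothesis, the vectors $\Phi_0y_i$ and $\Phi_1y'_j$ are independent. Hence some maximal minor of the vectors $\Phi_0y_i+c^{-1}\Phi_1y_i$ and $\Phi_1y'_j$ is a nonzero polynomial in $c^{-1}$. ∎

### C. Diverging Backhaul: The Transmitters Differentiate

*Step 1: independent beamformers.* The set $D(j)$ is the disjoint union of $\{j\}$ and the sets $D(i)$ with $j\to i$. Also, $\Lambda_{D(i)}\subseteq\Lambda_{D(j)}$ whenever $i\in D(j)$.

Work from the leaves toward the roots. By (5), $\dim\Lambda_{D(j)}\ge m(D(j))$. We can therefore choose $m_j$ vectors of $\Lambda_{D(j)}$ that extend the independent set already chosen for $D(j)\setminus\{j\}$. Let them be the columns of $U_j$, scaled to have polynomial entries. Disjoint subtrees use disjoint antennas, so $U=[U_1,\dots,U_K]$ has full column rank.

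*Step 2: choice of $\Delta$.* Let the columns of $S_k$ be a basis of $E_k$. Whenever $k\notin D(i)$, there is a matrix $G_{ki}$ with $\mathbf H_kU_i=S_kG_{ki}$. By (8), the matrix
$$B_k=[S_k,\ \mathbf H_kU_k]$$
is square, though it may be singular. Choose a square matrix $\Gamma_k=[\Gamma_k',\Gamma_k'']$, partitioned in the same way, that maps $\ker B_k$ isomorphically onto a complement of $\operatorname{im}B_k$.

Since $U$ has full column rank, we can choose the rows $\Delta_k$ of $\Delta$ that belong to receiver $k$ so that
$$\Delta_kU_k=\Gamma_k'',\qquad\Delta_kU_i=\Gamma_k'G_{ki}\quad\text{whenever }k\notin D(i).$$
Multiplying $\Delta$ and all $\Gamma_k$ by a common nonzero polynomial makes $\Delta$ polynomial.

*Step 3: decoding.* Let user $i$ send $\mathsf T(U_ip_i)$, where $p_i\in\mathbb Q[h]_s^{m_i}$. By (9),
$$\mathbf H_k\mathsf T\Big(U_kp_k+\sum_{i:\,k\notin D(i)}U_ip_i\Big)=cB_ky+\partial(B_ky)-\Gamma_ky,$$
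where
$$y=\Big(\sum_{i:\,k\notin D(i)}G_{ki}p_i,\ \ p_k\Big).$$
The vector $y$ ranges over a finite-dimensional $\mathbb Q$-space. Take $\Phi_0y=B_ky$ and $\Phi_1y=\partial(B_ky)-\Gamma_ky$. If $B_ky=0$, then $\Phi_1y=-\Gamma_ky$, which lies in $\operatorname{im}B_k$ only for $y=0$.

By Lemma 4, one value of $c$ makes $y$ recoverable for every $k$. Thus receiver $k$ has a $\mathbb Q$-linear map $\psi_k$, with values in $\mathbb Q[h]_s^{m_k}$, such that the maps
$$\Psi_{ki}=\psi_k\mathbf H_k\mathsf TU_i$$
satisfy $\Psi_{kk}=I$, and $\Psi_{ki}=0$ for $k\notin D(i)$.

*Step 4: precoding against known interference.* The backhaul is acyclic, so the block matrix $I-\Psi$ is nilpotent and $\Psi^{-1}=\sum_{r\ge0}(I-\Psi)^r$. Message knowledge is transitive, so block $(i,j)$ of $\Psi^{-1}$ vanishes unless $i\in D(j)$.

Let $\mathcal S_j$ be the image of the $j$th block column of $\mathsf TU\Psi^{-1}$. It is supported on $\bigcup_{i\in D(j)}D(i)=D(j)$. The decoder $\psi_k$ returns exactly the data of user $k$. Hence (7) holds and $\dim_{\mathbb Q}\mathcal S_j=m_j\nu_s$. The degree is at most $s+a$, where $a$ depends only on $U$ and $\Delta$. This proves Theorem 2 for diverging backhauls. ∎

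### D. Converging Backhaul: The Receivers Differentiate

Here users who do not know each other's messages share antennas, so Step 1 above is not available. We work in the space of filtered outputs.

Let $\sigma(j)$ be the node to which $j$ has a link, with $\sigma(j)=0$ if there is none. Then $D(j)$ is the path $j,\sigma(j),\sigma(\sigma(j)),\dots$ to a root. The set $A(j)$ is the disjoint union of $\{j\}$ and the sets $A(i)$ with $\sigma(i)=j$.

By (8), there is a polynomial matrix $F_k$ with kernel $E_k$ that maps onto $\mathcal W_k=\mathbb F^{m_k}$. Put
$$\mathcal W=\bigoplus_k\mathcal W_k,\qquad F=\operatorname{diag}(F_1,\dots,F_K),\qquad G=F\mathbf H.$$
We write $\mathcal X_j$ for $\mathcal X_{\{j\}}$.

*Step 1: target spaces.* We construct subspaces $\mathcal Z_j\subseteq\mathcal W$, with $\mathcal Z_0=0$, such that
$$\mathcal Z_{\sigma(j)}+\mathcal W_j+G\mathcal X_j\subseteq\mathcal Z_j,\qquad z_j:=\dim\big(\mathcal Z_j/\mathcal Z_{\sigma(j)}\big)\le nM_j.\tag{10}$$

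Let $\mathcal V_j=\mathcal X_j\oplus\mathcal W_j$, and consider
$$\mathcal G=\{(x,Gx):x\in\mathcal C\}\subseteq\bigoplus_j\mathcal V_j.$$
By (3c), $\dim\mathcal G=m([1:K])$. Let $\mathcal G_j$ be the projection of $\mathcal G$ to $\bigoplus_{i\in A(j)}\mathcal V_i$. The kernel of this projection is isomorphic to $\mathcal C\cap\Lambda_{A(j)^c}$. Hence (3b) gives $\dim\mathcal G_j\le m(A(j))$.

Working from the leaves toward the roots, choose subspaces $\mathcal B_j$ with
$$\mathcal G_j\subseteq\mathcal B_j\subseteq\mathcal B_j^+:=\mathcal V_j\oplus\bigoplus_{i:\,\sigma(i)=j}\mathcal B_i,\qquad\dim\mathcal B_j=m(A(j)).$$
This is possible because $\mathcal B_j^+$ contains $\mathcal G_j$ and has dimension $nM_j+m(A(j))$.

The space $\mathcal T_0=\bigoplus_{i:\,\sigma(i)=0}\mathcal B_i$ contains $\mathcal G$ and has the same dimension, so $\mathcal T_0=\mathcal G$. Now work from the roots toward the leaves. Obtain $\mathcal T_j$ from $\mathcal T_{\sigma(j)}$ by replacing the summand $\mathcal B_j$ with $\mathcal B_j^+$. Then $\mathcal T_j$ contains $\mathcal V_j$, and it contains $\mathcal T_{\sigma(j)}$ with codimension $nM_j$.

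Let $\mathcal Z_j$ be the image of $\mathcal T_j$ under $(x,w)\mapsto Gx-w$. This map vanishes on $\mathcal G$, so $\mathcal Z_0=0$, and (10) holds.

*Step 2: choice of $\Delta$.* Use a bar for reduction modulo $\mathcal Z_{\sigma(j)}$. Let $\bar G:\mathcal X_j\to\mathcal Z_j/\mathcal Z_{\sigma(j)}$ have rank $r_j$. Choose a polynomial matrix $U_j=[U_j',U_j'']$, with columns in $\mathcal X_j$, as follows.

- The $r_j$ columns of $\bar GU_j'$ form a basis of $\bar G\mathcal X_j$.
- The $z_j-r_j$ columns of $U_j''$ are independent vectors in $\ker\bar G$. They exist because $z_j\le nM_j$.

Choose a linear map $\Gamma_j:\mathcal X_j\to\mathcal Z_j$ such that the columns of $[\bar GU_j',\ \bar\Gamma_jU_j'']$ form a basis of $\mathcal Z_j/\mathcal Z_{\sigma(j)}$. Since $F$ is onto, there is a matrix $\Delta$ such that $F\Delta$ restricts to $\Gamma_j$ on each $\mathcal X_j$. After a common scaling of $\Delta$ and the $\Gamma_j$, the matrix $\Delta$ is polynomial.

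*Step 3: the filtered channel.* Receiver $k$ applies $F_k\mathsf T$ to its own output. By (9), the resulting channel is
$$\Omega x:=F\mathsf T(\mathbf Hx)=cGx+G(\partial x)+F\Delta x.$$
The operator $\partial$ preserves each $\mathcal X_j$, so $\Omega\mathcal X_j\subseteq\mathcal Z_j$.

For $p=(p',p'')\in\mathbb Q[h]_s^{z_j}$, take
$$\Phi_0p=\bar GU_jp,\qquad\Phi_1p=\bar G\,\partial(U_jp)+\bar\Gamma_jU_jp.$$
If $\Phi_0p=0$, then $p'=0$. If in addition $\Phi_1p\in\operatorname{im}\Phi_0$, then $\bar\Gamma_jU_j''p''\in\bar G\mathcal X_j$, which forces $p''=0$. By Lemma 4, one value of $c$ makes $p\mapsto\Omega U_jp$ injective modulo $\mathcal Z_{\sigma(j)}$, for every $j$.

*Step 4: zero forcing.* Fix $j$, and let $\zeta=\dim\mathcal Z_j=\sum_{i\in D(j)}z_i$. Consider the map
$$(p_i)_{i\in D(j)}\longmapsto\Omega\sum_{i\in D(j)}U_ip_i,\qquad p_i\in\mathbb Q[h]_s^{z_i}.$$
It is injective. Indeed, if its value is zero, reduction modulo $\mathcal Z_{\sigma(j)}$ gives $p_j=0$, and one continues along the path. Its image $\mathcal I$ therefore has $\mathbb Q$-dimension $\zeta\nu_s$.

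For some $a$ independent of $s$, all inputs and outputs here have degree at most $s+a$. Let $\mathcal J$ be the space of polynomial vectors in $\mathcal Z_j$ of degree at most $s+a$. Some set of $\zeta$ coordinates determines every vector of $\mathcal Z_j$, so $\dim_{\mathbb Q}\mathcal J\le\zeta\nu_{s+a}$.

The space $\mathcal J$ contains $\mathcal I$. By (10), it also contains all polynomial vectors of $\mathcal W_j$ of degree at most $s+a$. Hence
$$\dim_{\mathbb Q}(\mathcal I\cap\mathcal W_j)\ge m_j\nu_{s+a}-\zeta(\nu_{s+a}-\nu_s)\ge m_j\nu_s-o(\nu_s).$$

Let $\mathcal S_j$ consist of the inputs $\sum_{i\in D(j)}U_ip_i$ that $\Omega$ maps into $\mathcal W_j$. They are supported on $D(j)$, and $\Omega$ maps them bijectively onto $\mathcal I\cap\mathcal W_j$. After filtering, they vanish at every receiver other than $j$. Thus (7) holds, and the proof of Theorem 2 is complete. ∎

## VI. Novel DoF Results for Single-Antenna Receivers

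### A. Cumulative and Primary Message Sharing

**Theorem 3.** *Let the backhaul be diverging, with $N_k=1$ for all $k$ and arbitrary $M_k$. Put $a_j=M(D(j))$. For almost every $H$, the DoF region consists of the $d\in[0,1]^K$ such that*
$$d(D(j))+d(B)\le a_j\quad\text{for all }j\text{ and all }B\subseteq D(j)^c\text{ with }|B|\le a_j.\tag{11}$$

*Proof.* Each $E_k$ is $0$ or $\mathbb C$. Let $S=\{k:E_k=0\}$. Condition (3a) reads $\mathbb P[k\in S]\ge d_k$. All minors of a generic $H$ are nonzero, so
$$\dim\Lambda_{D(j)}=a_j-\min\{a_j,\ |S\setminus D(j)|\}.$$
For $B$ as in (11), this is at most $a_j-|S\cap B|$. Hence (3a) and (5) imply (11).

Conversely, let $\tau$ be uniform on $[0,1)$ and take $S=\{k:d_k>\tau\}$. Then (3a) holds. The expectation of $\min\{a_j,|S\setminus D(j)|\}$ equals the largest value of $d(B)$ over the sets $B$ in (11). Hence (11) implies (5). ∎

With one antenna at every node and $K\ge2$, the PMS region is given by $d\ge0$ and
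$$d_i+d_j\le1\quad\text{for all }i\ne j.\tag{12}$$
This is also the region with no cognition. The CMS region is given by $d\ge0$ and
$$\sum_{k>K-a}d_k+d(B)\le a\quad\text{for all }a\in[1:K],\ B\subseteq[1:K-a],\ |B|\le a.\tag{13}$$

### B. One Global Cognitive User

**Theorem 4.** *Let $K\ge3$, with one antenna at every node. For almost every $H$, the DoF region under CoMS consists of the $d\ge0$ such that*
$$d_K+d(J)\le\frac{|J|+1}{2}\quad\text{for all }J\subseteq[1:K-1]\text{ with }|J|\notin\{0,2\}.\tag{14}$$
*In particular, the single-antenna IFC+CR with $k\ge3$ users has sum-DoF $(k+1)/2$ for almost all gains.*

The proof is in Appendix D.

### C. When Distributed Cognition Is Needed

**Corollary 5.** *Let $K\ge3$, with one antenna at every node. For almost every $H$:*

1. *The DoF regions under CMS and CoMS coincide if and only if $K\le4$.*
2. *For $K\ge4$, the sum-DoF is $\lceil K/2\rceil$ under CMS, and $K/2$ under PMS and CoMS.*
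3. *The largest number of users that can simultaneously have one DoF each is $\lceil K/2\rceil$ under CMS, two under CoMS, and one under PMS.*

*Proof.* In (13), the choice $a=\lceil K/2\rceil$ and $B=[1:K-a]$ bounds the sum by $\lceil K/2\rceil$. The point that gives one DoF to each of the first $\lceil K/2\rceil$ users satisfies (13). This is clear for $a\ge\lceil K/2\rceil$, and for smaller $a$ the last $a$ users have zero DoF.

The point $(\frac12,\dots,\frac12)$ satisfies (12) and (14). Summing (12) over all pairs bounds the PMS sum by $K/2$. For $K\ge4$, taking $J=[1:K-1]$ in (14) does the same for CoMS.

Under PMS no two users have one DoF each. Under CoMS two primary users can, but the inequalities with $|J|\in\{1,3\}$ exclude any three users. This proves items 2 and 3, and shows that the regions differ for $K\ge5$.

For $K\in\{3,4\}$, both (13) and (14) reduce to $d_K+d_j\le1$ for $j<K$, together with $\sum_kd_k\le2$. ∎

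For even $K\ge6$, all three models have the same sum-DoF. Yet CMS can serve half of the users at their interference-free DoF, while CoMS can serve only two. A comparison by throughput alone misses this difference.

## VII. Conclusion

We determined the DoF region of the MIMO $K$-CIFC for diverging and converging backhauls, for all antenna numbers and almost all constant gains. This covers the CMS, PMS and CoMS models of [1]. For single antennas and almost all gains, one global cognitive user can replace distributed cognition, in terms of the DoF region, only in networks of at most four users.

We do not know whether Theorem 1 is tight for forests whose links have arbitrary directions. The generalized DoF regions with unequal link exponents also remain to be determined.

## Appendix A: Proof of Lemma 1

Let $\eta=(\hbar(\xi_v|\Theta_v))_v$, and let $\Pi$ be the convex hull of the vectors $\dim L=(\dim L_v)_v$ of compatible families. We prove $\eta\in\Pi$ by induction on $\sum_v\dim U_v$. Vertices with $U_v=0$ can be deleted. Let $r$ be the number that remain. The case $r=0$ is trivial.

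*Splitting.* Let $L$ be compatible, and different from both the zero family and the full family $U$. Choose projections $P_v:U_v\to L_v$, and put
$$\xi_v'=P_v\xi_v,\qquad\xi_v''=\xi_v\bmod L_v,\qquad\Theta_v'=(\Theta_v,\xi_v'').$$
By (P1), the data $(U_v/L_v,\xi_v'',\Theta_v)$ satisfy (4) with the induced maps.

The data $(L_v,\xi'_v,\Theta_v')$ satisfy (4) with the restricted maps. To check this, fix an arrow $v\to w$ with map $B$. By (4) for the quotient, $\Theta_v'$ determines $\Theta_w'$. Moreover, $BL_v\subseteq L_w$ gives
$$\xi_w'-B\xi_v'=P_w(\xi_w-B\xi_v)+P_wB(\xi_v-P_v\xi_v).$$
The first term is determined by $\Theta_v$, and the second is a linear function of $\xi_v''$.

Let $\eta'$ and $\eta''$ be the entropy vectors of the restricted and quotient data. The chain rule gives $\eta=\eta'+\eta''$. Compatible families of the quotient correspond to compatible families that contain $L$. The induction hypothesis therefore gives
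$$\eta'\in\Pi,\qquad\eta''+\dim L\in\Pi.\tag{15}$$

*Facets.* One can pass from $0$ to $U$ through compatible families by raising one dimension at a time, first at the sinks and then at the sources. So $\Pi$ has dimension $r$, and it suffices to check each facet inequality $\theta\cdot x\le b$.

Suppose that the facet contains $\dim L$ for a compatible $L\ne0,U$. Then (15) gives $\theta\cdot\eta'\le b$ and $\theta\cdot\eta''\le0$, as required.

Otherwise, the vertices of the facet are among $0$ and $\dim U$, so $r\le2$. If there is no arrow, then $\Pi=\prod_v[0,\dim U_v]$, and (P2) gives $\eta\in\Pi$.

The remaining case has two vertices and one arrow $v\to w$, with map $B$. The facet is the segment from $0$ to $\dim U$. Since the family $(0,U_w)$ is compatible, the facet inequality is
$$\frac{x_v}{\dim U_v}\le\frac{x_w}{\dim U_w}.$$
Applied to the families $(\ker B,0)$ and $(U_v,BU_v)$, it shows that $B$ is bijective. The inequality thus reads $x_v\le x_w$. It holds for $\eta$, because (4) and (P1) give
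$$\hbar(\xi_v|\Theta_v)=\hbar(\xi_w|\Theta_v)\le\hbar(\xi_w|\Theta_w).\qquad∎$$

## Appendix B: Proof of Lemma 2

We use the following consequence of [20, Theorem 1.1]. Let $f_1,\dots,f_r$ be holomorphic on $\mathbb C^q$, with $1,f_1,\dots,f_r$ linearly independent over $\mathbb R$. Then, for almost every $h$ and every $v>(r-1)/2$, only finitely many nonzero $b\in\mathbb Z^r$ admit a $b_0\in\mathbb Z$ with
$$\Big|b_0+\sum_ib_if_i(h)\Big|\le\|b\|_\infty^{-v}.$$

Apply this to the nonconstant monomials of degree at most $s+1$, and write $\nu=\nu_{s+1}$. Discard the exceptional sets for all $s$, and the non-generic matrices. For each remaining $H$ and each $\varepsilon>0$, there is $\kappa>0$ such that
$$|P(H)|\ge\kappa\,\|P\|_\infty^{-(\nu-2)/2-\varepsilon}\tag{16}$$
for every nonzero integer polynomial $P$ of degree at most $s+1$. Here $\|P\|_\infty$ is the largest absolute value of a coefficient.

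Choose a basis of each $\mathcal S_j$ with integer coefficients. User $j$ forms a combination $x^{(j)}$ of its basis vectors, with independent coefficients uniform on $[0:Q-1]$. Over $n$ slots the network sends
$$Q^{(\nu-2)/2+2\varepsilon}\sum_jx^{(j)}(H).$$
The support condition ensures that each transmitter needs only data that it knows. The peak power is $O(Q^{\nu+4\varepsilon})$, so we may take $\log Q=\log\mathsf{SNR}/(\nu+4\varepsilon)-O(1)$.

Consider two inputs with different $x^{(k)}$. By (7), some coordinate of their unscaled noiseless outputs at receiver $k$ differs by a nonzero integer polynomial. That polynomial has degree at most $s+1$ and coefficients of size $O(Q)$. By (16), the scaled outputs are at distance at least a constant times $Q^\varepsilon$.

Nearest-point detection therefore recovers $x^{(k)}$ with error probability tending to zero. Fano's inequality gives
$$I(x^{(k)};Y_k^n)\ge(1-o(1))\dim_{\mathbb Q}\mathcal S_k\,\log Q.$$
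Independent random outer codes over many blocks achieve these mutual informations simultaneously. Divide by $n\log\mathsf{SNR}$ and let $\varepsilon\to0$. ∎

## Appendix C: Proof of Lemma 3

Write $\mathcal C$ as the span of the independent columns of a matrix $C$, and $E_k$ as the kernel of a matrix $F_k$. Stack the rows of $C$ that belong to $D^c$ with the matrices $F_kH_kC$, $k\notin D$. The nullity of this stack is $\dim(\mathcal C\cap\Lambda_D)$.

The profile of a given configuration is thus fixed by the vanishing of certain minors and the nonvanishing of certain others. These minors are polynomials in the entries of $C$ and the $F_k$, with coefficients in $\mathbb F$. By the Nullstellensatz, a solution over $\mathbb C$ gives a solution over a finite extension of $\mathbb F$. Conversely, every finite extension embeds in $\mathbb C$ over $\mathbb F$. So the set of profiles is the same for all generic $H$.

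Choose one finite extension $\mathbb K$ over which all profiles occur. Write the probability of profile $i$ as $n_i/n_0$. Use a configuration with that profile in $n_i$ of $n_0$ slots, and take the direct sum. The result is a configuration over $\mathbb K$ whose profile is $n_0$ times the mean profile.

Finally, expand every symbol in a basis of $\mathbb K$ over $\mathbb F$, of size $r$. The entries of $H$ lie in $\mathbb F$, so $H$ acts separately on the $r$ coordinates. We may therefore regard these coordinates as $r$ slots. All dimensions are multiplied by $r$, which proves the lemma with $n=n_0r$. Further direct sums give the multiples of $n$. ∎

## Appendix D: Proof of Theorem 4

### A. Converse

Fix $J\subseteq[1:K-1]$. The set $D=J\cup\{K\}$ is closed. Let $\xi=X_D$ and $\Theta=W_{D^c}$, so that $\hbar(\xi|\Theta)=d_K+d(J)$.

For $j\in J$, define $\pi_j:\mathcal X_D\to\mathbb C^2$ by $\pi_jx=(x_j,H_jx)$. Given $\Theta$, the signal $H_jX$ determines $H_j\xi$. By (P3) it also determines $W_j$, and hence $X_j$. Therefore
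$$\hbar(\pi_j\xi|\Theta)\le1.\tag{17}$$

If $|J|=2m-1$, any $m$ of the maps $\pi_j$ are jointly injective, because all minors of $H$ are nonzero. Then (17) gives $\hbar(\xi|\Theta)\le m$, which is (14).

Now let $|J|=2m$ with $m\ge2$. For $B\subseteq J$ with $|B|=m$, the common kernel of the $\pi_j$, $j\in B$, is a line. It is spanned by a vector $v_B$ whose entries on $D\setminus B$ are the signed maximal minors of the $m\times(m+1)$ submatrix $H_{B,D\setminus B}$.

We claim that the vectors $v_B$ span $\mathcal X_D$. Spanning amounts to the nonvanishing of an integer polynomial in the entries of $H$. Since $H$ is generic, it suffices to find one matrix for which the claim holds.

Identify $\mathcal X_D$ with the polynomials $f(t)$ of degree at most $2m$, through $x_i=f(i)$ for $i\in D$. Define $H_jx=f(j+\frac12)$. Then $v_B$ is a nonzero multiple of
$$\prod_{j\in B}g_j,\qquad g_j(t)=(t-j)\big(t-j-\tfrac12\big).$$
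Any three of the $g_j$ span the polynomials of degree at most two, by a Vandermonde determinant.

It follows by induction on $r$ that the products of $r$ distinct members of any set of $r+2$ of the $g_j$ span the polynomials of degree at most $2r$. The case $r=0$ is trivial. For the step, the products that contain $g_j$ span $g_j$ times all polynomials of degree at most $2r-2$, and we sum these spaces over $j$. Since $m+2\le2m$, the case $r=m$ proves the claim.

Choose a basis $v_{B_0},\dots,v_{B_{2m}}$, and let $\eta_0,\dots,\eta_{2m}$ be the coordinates of $\xi$ in this basis. The signals $(\eta_i)_{i\ne r}$ and $(\pi_j\xi)_{j\in B_r}$ are linear functions of $\xi$ with the same kernel, so they determine each other. Han's inequality [21, Section 17.6] and (17) give
$$2m\,\hbar(\xi|\Theta)\le\sum_{r=0}^{2m}\hbar\big((\eta_i)_{i\ne r}\mid\Theta\big)\le(2m+1)\,m.$$
This is (14).

### B. Achievability

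Let $u_j$ be the unit vectors, $\mathbf 1=\sum_ju_j$ and $\mathbf 1'=\mathbf 1-u_K$. For distinct $i,j<K$, the following points lie in $\mathcal D(H)$:
$$u_K,\qquad\tfrac12\mathbf 1,\qquad u_i+u_j,\qquad\tfrac12(\mathbf 1'+u_i).\tag{18}$$
The first is immediate. The second follows from Theorem 3 with no links. For the third, transmitter $K$ cancels each of the two signals at the other receiver.

The fourth point is due to [11], and we verify it with Theorem 2. With probability $\frac12$, let all spaces be zero. With probability $\frac12$, let $\mathcal C=\mathbb C^K$, $E_i=0$, and $E_k=\mathbb C$ for $k\ne i$. Every nonempty closed set $D$ contains $K$. In the second configuration, $\dim\Lambda_D$ is $|D|$ if $i\in D$ and $|D|-1$ otherwise. Hence (3) holds.

It remains to show that every $d\ge0$ satisfying (14) is dominated by a convex combination of the points (18).

If $d_K\ge\frac12$, the inequalities with $|J|=1$ give
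$$d\le(2d_K-1)\,u_K+2(1-d_K)\cdot\tfrac12\mathbf 1.$$

If $d_K<\frac12$, then
$$d\le2d_K\cdot\tfrac12\mathbf 1+(1-2d_K)\,d',\qquad d_j'=\frac{(d_j-d_K)^+}{1-2d_K}.$$
The point $d'$ has $d'_K=0$ and satisfies (14). For $J$ inside its support, this follows by subtracting $(|J|+1)d_K$ from both sides of (14). For other $J$, restrict to the support. If exactly two indices remain, then $|J|\ge3$, and $d'_j\le1$ suffices.

We may thus assume $d_K=0$ and $d_1\ge\dots\ge d_{K-1}$. There are two cases.

*Case $d_3\ge\frac12$.* Taking $J=\{j:d_j\ge\frac12\}$ in (14) gives $\sum_j(2d_j-1)^+\le1$. So $d$ is dominated by a mixture of the points $\frac12(\mathbf 1'+u_j)$.

*Case $d_3<\frac12$.* Put $\lambda_i=(d_i-1+d_3)^+$ for $i=1,2$. We have $d_i\le1$ and $d_1+d_2+d_3\le2$, the latter holding for $K=3$ because then $d_3=0$. These bounds give $\lambda_1+\lambda_2\le d_3$. Therefore
$$d\le(1-2d_3)(u_1+u_2)+2\lambda_1\cdot\tfrac12(\mathbf 1'+u_1)+2(d_3-\lambda_1)\cdot\tfrac12(\mathbf 1'+u_2),$$
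which is a convex combination of the points (18).

For the IFC+CR with $k=K-1\ge3$ users, (14) with $J=[1:k]$ bounds the sum by $(k+1)/2$, and the last point in (18) attains it. ∎
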